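# The computational price of nonnegative targets in slacks-based measures with assurance region

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an assurance region (AR), the closest-target versions of the slacks-based measure (SBM) and the BRWZ measure are computed by $m+s$ linear programs, where $m$ and $s$ count the inputs and outputs. However, their targets may have negative inputs. We determine the cost of excluding such targets. Both measures become NP-hard, even for arbitrarily narrow ratio bounds on the weights. We compute the SBM score by at most $2^m(m/2+s)$ linear programs, and the BRWZ score by $O(m^{\kappa})$ linear programs for fixed $\kappa=\lceil m/s\rceil\ge2$. Both bounds are essentially optimal under the strong exponential time hypothesis. Unless P = NP, the best approximation factor attainable in polynomial time for the SBM score is exactly the width of the AR. Replacing the arithmetic mean in the objective by any symmetric homogeneous mean that responds to every input does not remove the hardness.

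## 1. Introduction

In data envelopment analysis (DEA), introduced by Charnes et al. (1978), each decision making unit (DMU) receives an efficiency score and a target on the efficient frontier. Prior knowledge of the production process is often expressed by bounds on ratios of weights, which form an assurance region (AR); see Thompson et al. (1986). Since Färe and Lovell (1978), scores have been expected to identify the efficient DMUs and to respect dominance.

The slacks-based measure (SBM) of Tone (2001) and the BRWZ measure of Brockett et al. (1997) select distant targets. Portela et al. (2003), Aparicio et al. (2007) and Tone (2010) obtained closer ones by maximizing the objective over the frontier. Their methods enumerate efficient faces or solve mixed integer programs.

Hori and Sekitani (2024) showed that an AR simplifies this task considerably. Their max SBM-AR and max BRWZ measure-AR models reduce to $m+s$ linear programs (LPs). However, the targets may contain negative inputs, as one in their Table 2 does. They observed that a nonnegativity restriction does not affect the BRWZ model if $m\le s$. We ask what happens in the remaining cases: *does the computational advantage of the AR survive when targets must be nonnegative?* The restriction matters for the scores too. Section 6 shows that the max SBM-AR is not weakly monotonic without it, contrary to one assertion of their Theorem 5.

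The answer is negative, and we quantify it in three ways.

1. The condition $m\le s$ is the first level of a hierarchy indexed by $\kappa=\lceil m/s\rceil$. We give an exact LP-based algorithm for every level and for the SBM, with essentially matching conditional lower bounds (Theorems 2 and 3).
2. Suppose that each ratio of input weights $v_i/v_1$ is known up to a factor $R$. Then $ms+2$ LPs approximate the SBM score within the factor $R$, and every smaller factor is NP-hard to attain (Theorem 4).
3. Hardness persists for every symmetric homogeneous mean of the input rates that satisfies a weak sensitivity condition. Among the power means, only the minimum and the maximum are tractable unless P = NP (Theorem 5 and Corollary 6).

The closest positive results concern the max Russell graph measure. Sekitani and Zhao (2023) and Hori and Sekitani (2026) reduced it to $m+s$ one-dimensional problems with nonnegative targets. Its scores always exceed $1-1/(m+s)$. Sekitani and Zhao (2023) also studied a max SBM with nonnegative targets on an extended facet technology, and showed that a zero target input destroys strong monotonicity.

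On the negative side, the DEA literature associates NP-hardness with methods that identify all efficient faces (Aparicio et al., 2017). We know of no earlier lower bound for the scores considered here. For a polytope given by its vertices, the distance from an interior point to the boundary is hard to compute in the Euclidean norm (Freund and Orlin, 1985), but easy in the 1-norm (Mangasarian, 1999; see also Briec, 1999). The single-output SBM is a 1-norm problem, so its hardness is caused by the sign restriction alone.

Section 2 defines the models. Sections 3, 4 and 5 treat exact computation, approximation and other means. Section 6 works through an example, and Section 7 concludes. All proofs are in the appendices.

## 2. Preliminary

We observe $n$ DMUs with inputs $x_j\in\mathbb R^m_+\setminus\{0\}$ and outputs $y_j\in\mathbb R^s_{++}$. Weights $v$ and $u$ are row vectors. Matrices $P$ and $Q$ define the AR cones
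$$C^-=\{v\ge0\mid vP\le0\},\qquad C^+=\{u\ge0\mid uQ\le0\}.$$
Following Hori and Sekitani (2024), we assume that all nonzero vectors of these cones are strictly positive. We also assume that neither cone is $\{0\}$. The standard example is the *ratio AR*
$$\underline a_i\le v_i/v_1\le\overline a_i\quad(i=2,\dots,m),\qquad 0<\underline a_i\le\overline a_i. \tag{1}$$
We call $R=\max_i\overline a_i/\underline a_i$ its *width*. The width does not depend on the units of measurement.

The production possibility set (PPS) is
$$T=\Big\{(x,y)\ \Big|\ \sum_j\lambda_jx_j-P\alpha\le x,\ \ \sum_j\lambda_jy_j+Q\beta\ge y,\ \ \lambda,\alpha,\beta\ge0\Big\}.$$
Its strongly efficient frontier $\partial^s(T)$ consists of the points of $T$ that no other point of $T$ dominates.

We write $\circ$ for the componentwise product and $\langle z\rangle$ for the arithmetic mean of a vector $z$. For an index set $S$, let $\mathbf 1_S$ be its indicator vector and let $z(S)=\sum_{i\in S}z_i$. Put
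$$B=[0,1]^m\times[1,\infty)^s .$$
An *objective* is a continuous function $f(\theta,\phi)$ on $B$ that is nondecreasing in $\theta$ and nonincreasing in $\phi$. For $(x,y)\in T$ with $x\ge0$ and $y>0$, define
$$G_f(x,y)=\max\{f(\theta,\phi)\mid(\theta,\phi)\in B,\ (\theta\circ x,\phi\circ y)\in\partial^s(T)\}. \tag{2}$$
The SBM and BRWZ objectives are
$$f_S(\theta,\phi)=\frac{\langle\theta\rangle}{\langle\phi\rangle},\qquad f_B(\theta,\phi)=\langle\theta\rangle\cdot\frac1s\sum_{r=1}^s\frac1{\phi_r}.$$
We denote their scores by $G_S$ and $G_B$. These coincide when $s=1$. Deleting the constraint $\theta\ge0$ from (2) gives the measures $F_S$ and $F_B$ of Hori and Sekitani (2024). If $x_i=0$, then $\theta_i=1$ is optimal, in agreement with their treatment of zeros.

Let
$$W=\{(v,u)\in C^-\times C^+\mid v_1=1,\ vx_j\ge uy_j\ (j=1,\dots,n)\},$$
and for the assessed point $(x,y)$ let
$$\Psi(\theta,\phi)=\min_{(v,u)\in W}\{v(\theta\circ x)-u(\phi\circ y)\}.$$
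The next lemma adapts the frontier argument of Hori and Sekitani (2024, Lemma 3).

**Lemma 1.** *A point of $B$ is feasible for (2) if and only if $\Psi=0$ there. The maximum in (2) exists, and*
$$G_f(x,y)=\max\{f(\theta,\phi)\mid(\theta,\phi)\in B,\ \Psi(\theta,\phi)\le0\}. \tag{3}$$
*Moreover, $G_f$ is weakly monotonic: $(x,-y)\le(x',-y')$ implies $G_f(x,y)\ge G_f(x',y')$. Each of $G_S$ and $G_B$ equals $1$ exactly on $\partial^s(T)$.*

The proof is in Appendix A.1.

In complexity statements, the data and the AR are rational, the assessed point is an observed DMU, and $L$ denotes the input length. The strong exponential time hypothesis (SETH) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\varepsilon)N})$ algorithm (Impagliazzo and Paturi, 2001). We use three known results.

- **(H1)** Hitting Set asks whether some set of at most $k$ elements meets every member of a given family of subsets of an $N$-element set. It is NP-complete (Karp, 1972). Under SETH, for every $\varepsilon>0$ there is a $d$ such that it has no $O(2^{(1-\varepsilon)N})$ algorithm for families of sets of size at most $d$ (Cygan et al., 2016).
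- **(H2)** Under SETH, for $k\ge3$ and $\varepsilon>0$, no $O(N^{k-\varepsilon})$ algorithm decides whether an $N$-vertex graph has a dominating set of size $k$ (Pătraşcu and Williams, 2010).
- **(H3)** For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\eta}$ from those with independence number at most $N^\eta$ (Håstad, 1999; Zuckerman, 2007).

## 3. Exact computation of the SBM and BRWZ measures with nonnegative targets

Without the sign restriction, some closest target changes only one input or output. With the restriction, several inputs may have to be exhausted first.

For $Z\subseteq\{1,\dots,m\}$, a *$Z$-edge* of $B$ is obtained as follows. Set $\theta_i=0$ for $i\in Z$, leave one other coordinate free, and set all remaining coordinates to $1$. Let $x^Z$ be $x$ with its entries in $Z$ replaced by zero, and consider the LPs
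$$\max\{\delta\mid(x^Z-\delta x_ie_i,\ y)\in T\}\qquad(i\notin Z,\ x_i>0), \tag{4}$$
$$\max\{\delta\mid(x^Z,\ y+\delta y_re_r)\in T\}\qquad(r=1,\dots,s). \tag{5}$$
If (4) has a value $\delta\in[0,1]$, the point with $\theta_i=1-\delta$ on the corresponding $Z$-edge is a *$Z$-candidate*. If (5) has a value $\delta\ge0$, so is the point with $\phi_r=1+\delta$.

**Theorem 2.** *Let $\kappa=m$ for $f_S$, and let $\kappa=\lceil m/s\rceil$ for $f_B$. Every candidate is feasible for (2), and some $Z$-candidate with $|Z|<\kappa$ is optimal. Hence the score and a closest target are obtained from at most*
$$\sum_{k=0}^{\kappa-1}\binom mk(m-k+s) \tag{6}$$
*LPs.*

The proof is in Appendix A.2. It combines the quasi-convexity used by Hori and Sekitani (2024) with the edge principle of reverse convex programming (Hillestad and Jacobsen, 1980).

The number (6) does not depend on $n$ and never exceeds $2^m(m/2+s)$. For the BRWZ measure it equals $m+s$ when $m\le s$, and it is $O(m^\kappa)$ for each fixed $\kappa\ge2$. The next theorem indicates that this enumeration is unavoidable.

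**Theorem 3.** *Fix a rational $R>1$. Consider the problem of deciding whether the score is at least a given rational number, for strictly positive data and a ratio AR of width at most $R$.*

*(a) For $G_S$ with any fixed $s$, and for $G_B$ with $s=1$, the problem is NP-hard. Under SETH, it cannot be solved in time $2^{(1-\varepsilon)m}L^{O(1)}$ for any $\varepsilon>0$.*

*(b) Fix an integer $\kappa\ge3$. Under SETH, the problem for $G_B$ with $m=\kappa s$ and $n\le2m$ cannot be solved in time $O(m^{\kappa-\varepsilon})$ for any $\varepsilon>0$.*

The proof is in Appendix B.2.

Under SETH, the base $2$ for the SBM is therefore optimal. The exponent $\kappa$ for the BRWZ measure is optimal up to the polynomial cost of solving one LP.

## 4. Approximation and the width of the assurance region

An algorithm *approximates $G$ within a factor $c\ge1$* if it always returns a number in $[G/c,G]$. A simple method is to freeze the input weights at their lower bounds. It turns out to be the best possible.

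**Theorem 4.** *(a) Suppose that the input AR is a ratio AR of width $R$, and let $f$ be $f_S$ or $f_B$. For any output AR, a feasible solution to (2) with value at least $G_f/R$ is obtained from at most $ms+2$ LPs.*

*(b) Fix a rational $R>1$ and a number $c\in[1,R)$. Unless P = NP, no polynomial-time algorithm approximates $G_S$ within the factor $c$ for all strictly positive data with the input AR $1\le v_i/v_1\le R$. This holds for every fixed $s$, and it holds for $G_B$ with $s=1$.*

The proof is in Appendix C.1.

For example, under the bounds $1\le v_i/v_1\le2$, the factor $2$ is attainable in polynomial time, whereas the factor $1.99$ is NP-hard to attain.

## 5. Other means of the input rates

One might blame the hardness on the arithmetic mean, which favors targets with zero inputs. Geometric and harmonic means never select such targets. We show that they do not help either.

A *mean* is a sequence of functions $g=g_m:\mathbb R^m_+\to\mathbb R_+$ that are continuous, symmetric, nondecreasing and homogeneous of degree one, with $g(\mathbf 1)=1$. We call it *responsive* if there is a polynomial $p$ with the following property:

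> If $\theta\in[0,1]^m$, $g(\theta)\ge1/(2m)$ and $\theta_i\le1/2$, then raising $\theta_i$ to $1$ increases $g$ by at least $2^{-p(m)}$.

Suppose that $g$ is strictly increasing in each argument wherever it is positive. By compactness, the increase then has a positive lower bound for each $m$. Responsiveness only requires that this bound have polynomially many digits. We assume neither convexity, nor smoothness, nor computability of $g$.

Let $s=1$, and let $G_g$ be the score (2) for the objective $g(\theta)/\phi$. We call $G_g$ *tractable* if it can be computed within $2^{-b}$ in time polynomial in $L$ and $b$, for all strictly positive data and all ratio ARs.

**Theorem 5.** *Unless P = NP, there is no responsive mean $g$ for which $G_g$ is tractable.*

The proof is in Appendix C.2. In this theorem, the width of the AR is part of the input.

**Corollary 6.** *Assume P ≠ NP, and let $g$ be the power mean of fixed order $\rho\in[-\infty,\infty]$. Then $G_g$ is tractable if and only if $\rho=\pm\infty$.*

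The proof is in Appendix C.3. The case $\rho=-\infty$ is the radial measure with AR.

Our reductions also apply to the models without an AR, including the max SBM of Aparicio et al. (2007) and Tone (2010).

**Corollary 7.** *For $s=1$, Theorems 3(a) and 5 remain true for the conventional constant returns to scale PPS without an AR, provided that zero inputs are admitted in the data.*

The proof is in Appendix C.4.

## 6. An illustrative example

We use the five DMUs of Hori and Sekitani (2024, Table 1), written as $(x_1,x_2;y_1,y_2)$:
$$(4,3;2,3),\quad(6,20;1,1),\quad(8,1;6,2),\quad(8,1;6,1),\quad(2,4;1,4).$$
The AR is $1\le v_2/v_1\le2$ and $1\le u_2/u_1\le2$. For $y\ge0$, the PPS is described by six inequalities:
$$\begin{aligned}
8x_1+8x_2&\ge9y_1+9y_2, & 4x_1+8x_2&\ge5y_1+5y_2,\\
22x_1+22x_2&\ge24y_1+27y_2, & x_1+2x_2&\ge y_1+2y_2,\\
3x_1+3x_2&\ge2y_1+4y_2, & 31x_1+52x_2&\ge30y_1+60y_2.
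\end{aligned}$$

The unrestricted max SBM-AR sends $(6,20;1,1)$ to $(6,-1.5;1,1)$, with score $0.4625$. The same target is available to the dominated point $(6,40;1,1)$. Therefore
$$F_S(6,40;1,1)\ge\tfrac12\left(1-\tfrac{1.5}{40}\right)=0.48125>F_S(6,20;1,1).$$
Thus $F_S$ is not weakly monotonic. When a target input is negative, increasing the observed input raises the rate $\theta_i$. The formula for $F_S$ in Theorem 5 of Hori and Sekitani (2024) is not affected.

Table 1 lists the candidates of Theorem 2. For $Z=\emptyset$, both LPs (4) have values above $1$ and yield no candidate.

**Table 1.** Candidates for $(6,20;1,1)$

| $Z$ | Free item | Target | $f_S$ |
|---|---|---|---|
| $\emptyset$ | $y_1$ | $(6,20;\,199/9,1)$ | 0.087 |
| $\emptyset$ | $y_2$ | $(6,20;\,1,19)$ | 0.100 |
| $\{1\}$ | $x_2$ | $(0,51/22;\,1,1)$ | 0.058 |
| $\{1\}$ | $y_1$ | $(0,20;\,151/9,1)$ | 0.056 |
| $\{1\}$ | $y_2$ | $(0,20;\,1,29/2)$ | 0.065 |
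| $\{2\}$ | $x_1$ | $(3,0;\,1,1)$ | 0.250 |
| $\{2\}$ | $y_1$ | $(6,0;\,19/5,1)$ | 0.208 |
| $\{2\}$ | $y_2$ | $(6,0;\,1,5/2)$ | **0.286** |

Hence $G_S(6,20;1,1)=2/7$, and the closest nonnegative target changes both an input and an output. The same target and Lemma 1 give $G_S(6,40;1,1)=2/7$, so the reversal disappears. The tie is the loss of strong monotonicity described by Sekitani and Zhao (2023).

For the BRWZ measure we have $\kappa=1$. Only the first two rows are needed, and they give $G_B=10/19$.

## 7. Conclusion

Unless P = NP, the $m+s$ LP solution of the max SBM-AR depends on admitting negative targets. Excluding them restores weak monotonicity but makes the score NP-hard. The best polynomial-time approximation factor is then the width of the AR, and no other responsive mean makes the score tractable. For the BRWZ measure, the exponent of the running time is governed by $\lceil m/s\rceil$.

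All our lower bounds require $m$ to grow. With few inputs, Theorem 2 is an exact method that needs neither integer variables nor a list of facets. We have not determined the best approximation factor for $G_B$ with fixed $s\ge2$.

## References

Aparicio, J., Cordero, J. M., Pastor, J. T. (2017). The determination of the least distance to the strongly efficient frontier in data envelopment analysis oriented models: Modelling and computational aspects. *Omega*, 71, 1–10.

Aparicio, J., Ruiz, J. L., Sirvent, I. (2007). Closest targets and minimum distance to the Pareto-efficient frontier in DEA. *Journal of Productivity Analysis*, 28, 209–218.

Boppana, R., Halldórsson, M. M. (1992). Approximating maximum independent sets by excluding subgraphs. *BIT*, 32, 180–196.

Briec, W. (1999). Hölder distance function and measurement of technical efficiency. *Journal of Productivity Analysis*, 11, 111–131.

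Brockett, P. L., Rousseau, J. J., Wang, Y., Zhou, L. (1997). Implementation of DEA models using GAMS. Research Report 765, University of Texas at Austin.

Charnes, A., Cooper, W. W., Rhodes, E. (1978). Measuring the efficiency of decision making units. *European Journal of Operational Research*, 2, 429–444.

Cygan, M., et al. (2016). On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12, Article 41.

Erdős, P., Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Mathematica*, 2, 463–470.

Färe, R., Lovell, C. A. K. (1978). Measuring the technical efficiency of production. *Journal of Economic Theory*, 19, 150–162.

Freund, R. M., Orlin, J. B. (1985). On the complexity of four polyhedral set containment problems. *Mathematical Programming*, 33, 139–145.

Håstad, J. (1999). Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182, 105–142.

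Hillestad, R. J., Jacobsen, S. E. (1980). Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization*, 6, 257–269.

Hori, A., Sekitani, K. (2024). Variants of the slacks-based measure with assurance region and zeros in input–output data. arXiv:2404.14820.

Hori, A., Sekitani, K. (2026). A closer target setting approach to boundary problems with the Russell graph measure. arXiv:2605.05860.

Impagliazzo, R., Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 367–375.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 85–103.

Mangasarian, O. L. (1999). Polyhedral boundary projection. *SIAM Journal on Optimization*, 9, 1128–1134.

Pătraşcu, M., Williams, R. (2010). On the possibility of faster SAT algorithms. *Proceedings of SODA 2010*, 1065–1075.

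Portela, M. C. A. S., Borges, P. C., Thanassoulis, E. (2003). Finding closest targets in non-oriented DEA models: The case of convex and non-convex technologies. *Journal of Productivity Analysis*, 19, 251–269.

Sekitani, K., Zhao, Y. (2023). Closest targets in Russell graph measure of strongly monotonic efficiency for an extended facet production possibility set. arXiv:2312.15422.

Thompson, R. G., Singleton, F. D., Thrall, R. M., Smith, B. A. (1986). Comparative site evaluations for locating a high-energy physics lab in Texas. *Interfaces*, 16, 35–49.

Tone, K. (2001). A slacks-based measure of efficiency in data envelopment analysis. *European Journal of Operational Research*, 130, 498–509.

Tone, K. (2010). Variations on the theme of slacks-based measure of efficiency in DEA. *European Journal of Operational Research*, 200, 901–907.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 103–128.

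## Appendix A. Proofs of Lemma 1 and Theorem 2

### A.1. Proof of Lemma 1

By Farkas' lemma, $(x',y')\in T$ if and only if $vx'\ge uy'$ for all $(v,u)\in C^-\times C^+$ satisfying $vx_j\ge uy_j$ for every $j$. If such a pair has $v_1=0$, then $v=0$, and hence $u=0$ because $y_j>0$. Thus the pairs in $W$ suffice, and $W$ has no recession direction. We will use the following properties:

> (∗) $W$ is a polytope. Each of its points has $v>0$, and has either $u=0$ or $u>0$. Some point of $W$ has $u>0$.

The last property follows by scaling down a nonzero $u\in C^+$.

Let $(\theta,\phi)\in B$. If $\Psi<0$, the target lies outside $T$. If $\Psi>0$, it lies in the interior of $T$. Suppose that $\Psi=0$. Then $\theta\circ x\ne0$, because otherwise a point of $W$ with $u>0$ would give $\Psi<0$. A minimizing pair therefore satisfies $u(\phi\circ y)=v(\theta\circ x)>0$, so $u>0$. The target lies on a supporting hyperplane with strictly positive weights, and hence in $\partial^s(T)$.

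A point of $W$ with $u>0$ also shows that $\Psi<0$ whenever some $\phi_r$ is sufficiently large. Since $\Psi(\mathbf 1,\mathbf 1)\ge0$, the set $B\cap\{\Psi=0\}$ is nonempty and compact. Any point with $\Psi\le0$ can be moved along the segment toward $(\mathbf 1,\mathbf 1)$ until $\Psi=0$, without decreasing $f$. This proves (3).

Suppose that $(x,-y)\le(x',-y')$. Since $\theta\ge0$, the function $\Psi$ of $(x,y)$ is at most that of $(x',y')$. The feasible set of (3) for $(x,y)$ therefore contains the one for $(x',y')$, which gives weak monotonicity. Finally, $f_S$ and $f_B$ equal $1$ only at $(\mathbf 1,\mathbf 1)$. ∎

### A.2. Proof of Theorem 2

The target of a candidate lies in $T$. By maximality of $\delta$, it is not an interior point. Hence $\Psi=0$, and the candidate is feasible. In particular, (5) with $Z=\emptyset$ yields a candidate, which shows that
$$G_S>0,\qquad G_B>1-1/s\ge0. \tag{7}$$

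Let $z^*$ be optimal for (2), and let $(v,u)\in W$ attain $\Psi(z^*)=0$. As shown above, $u>0$. Therefore
$$K=\{(\theta,\phi)\in B\mid v(\theta\circ x)=u(\phi\circ y)\}$$
is a polytope. It contains $z^*$, and $\Psi\le0$ on it.

Both objectives have the form $\langle\theta\rangle/M(\phi)$, where $M$ is the arithmetic or the harmonic mean. Since $M$ is positive and concave, $f$ is quasi-convex on $B$. Hence some vertex $z$ of $K$ has $f(z)\ge f(z^*)$ and is optimal for (3). At a vertex of $K$, all coordinates but at most one are at a bound of $B$. Thus $z$ lies on a $Z$-edge for some $Z$.

If $\Psi(z)<0$, a small move toward $(\mathbf 1,\mathbf 1)$ would keep $z$ feasible for (3) and strictly increase $f$, since $f(z)>0$. Hence $\Psi(z)=0$, and the target of $z$ is strongly efficient.

If the free coordinate is an input with $x_i=0$, optimality forces $\theta_i=1$, and we may regard an output as the free coordinate instead. Strong efficiency now implies that the free coordinate of $z$ solves (4) or (5). Thus $z$ is a $Z$-candidate.

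Finally, $f(z)\le1-|Z|/m$. By (7), $|Z|<m$ for $f_S$ and $|Z|<m/s$ for $f_B$. Counting the LPs gives (6). ∎

## Appendix B. A family of data sets and the proof of Theorem 3

### B.1. The data sets

All our reductions use one construction. Choose:

- rational numbers $R=1+\gamma>1$ and $t\ge1$;
- a nonempty set $A\subseteq\{2,\dots,m\}$;
- a family $\mathcal S$ of nonempty subsets of $A$, with numbers $0<c_S\le R|S|$.

The DMUs are
$$(e_i,\mathbf 1)\ \ (i=1,\dots,m),\qquad(\mathbf 1_S,c_S\mathbf 1)\ \ (S\in\mathcal S),\qquad(x,y)=(\mathbf 1_A,t\mathbf 1).$$
The last one is assessed. The AR is $1\le v_i/v_1\le R$ and $u_r=u_1$. Define
$$V=\{v\in C^-\mid v\ge\mathbf 1,\ v(S)\ge c_S\ (S\in\mathcal S)\},\qquad\sigma(\theta)=\min_{v\in V}v(\theta\circ x),$$
$$\ell(\theta)=\min\Big\{\sum_{i\in A}w_i\theta_i\ \Big|\ w\ge0,\ w(S)\ge1\ (S\in\mathcal S)\Big\}.$$
For every hitting set $H\subseteq A$ of $\mathcal S$ and every pairwise disjoint subfamily $\mathcal S'\subseteq\mathcal S$, the definition of $\ell$ gives
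$$\sum_{S\in\mathcal S'}\min_{i\in S}\theta_i\ \le\ \ell(\theta)\ \le\ \theta(H). \tag{8}$$

**Lemma 8.** *Let $f\ge0$ be an objective that is homogeneous of degree one in $\theta$.*

*(a) We have $G_f=\max\{f(\theta,\phi)\mid(\theta,\phi)\in B,\ \sigma(\theta)\le t\langle\phi\rangle\}$. If $f=g(\theta)/\langle\phi\rangle$, one may fix $\phi=\mathbf 1$ in this maximum.*

*(b) If $c_S=|S|+\gamma$ for all $S$, then $\sigma(\theta)=\theta(A)+\gamma\ell(\theta)$.*

*(c) Adding $\xi\mathbf 1$, with $\xi>0$, to all input vectors changes $G_f$ by a factor of at most $1+\xi mR^2$ in either direction.*

*Proof.* (a) Let $T_0$ be the PPS generated by the DMUs other than $(x,y)$. Its multipliers with $u=0$ impose no condition on nonnegative inputs. Its other multipliers, scaled so that $u=\mathbf 1/s$, are exactly those with $v\in V$. Hence a target lies in $T_0$ if and only if $\sigma(\theta)\ge t\langle\phi\rangle$, and it lies in $\partial^s(T_0)$ if and only if equality holds.

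If $\sigma(\mathbf 1)\ge t$, then $T=T_0$, and the formula is (3). Otherwise, take $v$ attaining $\sigma(\mathbf 1)$ and put $u=\sigma(\mathbf 1)\mathbf 1/(ts)$. These positive weights support $T$ at $(x,y)$, so both sides of the formula equal $f(\mathbf 1,\mathbf 1)$. For the last assertion, replace $(\theta,\phi)$ by $(\theta/\langle\phi\rangle,\mathbf 1)$.

(b) If $v\in V$, then $w=(v-\mathbf 1)/\gamma$ is feasible for $\ell$. Conversely, $\ell$ has an optimal solution $w\in[0,1]^m$ that vanishes outside $A$, and then $\mathbf 1+\gamma w\in V$.

(c) Let $\tilde V$ be the set of $v\in C^-$ with $v(e_i+\xi\mathbf 1)\ge1$ for all $i$ and $v(\mathbf 1_S+\xi\mathbf 1)\ge c_S$ for all $S$. Put $\tilde\sigma(\theta)=\min_{v\in\tilde V}v(\theta\circ(x+\xi\mathbf 1))$. The proof of (a) applies unchanged to the perturbed data, with $\tilde\sigma$ in place of $\sigma$.

Let $\zeta=\xi mR^2$. For $v\in C^-$ we have $v\mathbf 1\le mR\min_iv_i$. Hence $(1+\zeta)\tilde V\subseteq V\subseteq\tilde V$. Moreover, $\sigma$ is attained at some $v\le R^2\mathbf 1$, because $v_1>R$ implies $v\ge R\mathbf 1$, and $R\mathbf 1\in V$. It follows that
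$$\sigma(\theta)/(1+\zeta)\le\tilde\sigma(\theta)\le\sigma(\theta)+\zeta\qquad(\theta\in[0,1]^m).$$
Recall that $t\langle\phi\rangle\ge1$. Thus, if $(\theta,\phi)$ satisfies the constraint in (a) for either data set, then $(\theta/(1+\zeta),\phi)$ satisfies it for the other. ∎

Each reduction below produces a gap of known size between two cases. By Lemma 8(c), the data can be made strictly positive while retaining any fixed fraction of that gap. For Theorems 3 and 4, a number $\xi$ with $O(\log m)$ digits suffices. For Theorem 5, polynomially many digits suffice. We therefore work with the unperturbed data.

### B.2. Proof of Theorem 3

We may assume that $R\le2$, so that $0<\gamma\le1$. We take $c_S=|S|+\gamma$ throughout.

(a) Let $(\mathcal S,k)$ be an instance of Hitting Set on $N$ elements, with $\mathcal S\neq\emptyset$ and $k<N$. Put $m=N+1$, identify the ground set with $A=\{2,\dots,m\}$, and let $t=N-k$. By Lemma 8,
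$$mG_S=1+\max\{\theta(A)\mid\theta\in[0,1]^m,\ \theta(A)+\gamma\ell(\theta)\le t\}.$$
If $H$ is a hitting set of size $k$, then $\theta=\mathbf 1-\mathbf 1_H$ has $\ell(\theta)=0$. Hence $mG_S=1+t$.

Suppose that there is no such set. Let $\theta$ be feasible and put $\mu=\max_{S\in\mathcal S}\min_{i\in S}\theta_i$. The set $\{i\in A\mid\theta_i\le\mu\}$ is a hitting set, so it has at least $k+1$ elements. Also, $\ell(\theta)\ge\mu$ by (8). Therefore
$$\theta(A)\le t-1+N\mu,\qquad\theta(A)\le t-\gamma\mu.$$
Adding $\gamma$ times the first inequality to $N$ times the second gives $\theta(A)\le t-\gamma/(N+\gamma)$.

The scores in the two cases thus differ by at least $\gamma/(m(N+\gamma))$. A threshold in the middle of this gap decides the instance. Since $m=N+1$, both claims follow from (H1).

(b) Take a graph on $N>\kappa$ vertices, labeled by $A=\{2,\dots,N+1\}$. Let $\mathcal S$ be its family of closed neighborhoods, so that hitting sets are dominating sets. Put
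$$s=8\kappa N,\qquad m=\kappa s,\qquad t=N-\kappa+\frac{1+\gamma}2 .$$
Then $1\le t\le N\le\sigma(\mathbf 1)$, so $T=T_0$ in the notation of Lemma 8.

Suppose that $H$ is a dominating set of size $\kappa$. Set $\theta_i=1/2$ for one element of $H$, set $\theta_i=0$ on the rest of $H$, and set all other coordinates of $(\theta,\phi)$ to $1$. By (8), $\sigma(\theta)\le t$. Hence
$$G_B\ge1-\frac{\kappa-1/2}{m}. \tag{9}$$

Suppose that there is no such set. By Theorem 2, an optimal solution lies on a $Z$-edge with $|Z|\le\kappa-1$. At most $\kappa$ of its input rates are below $1$, so some $S\in\mathcal S$ avoids all of them. By (8), $\ell(\theta)\ge1$, and hence
$$\theta(A)+\gamma\le t\langle\phi\rangle .$$

If the free coordinate is an input, then $\phi=\mathbf 1$ and $\theta(A)\le t-\gamma$. This gives
$$G_B\le1-\frac{\kappa-1/2+\gamma/2}{m}.$$

If the free coordinate is an output $\phi_r=1+\delta$, then $\theta(A)\ge N-\kappa+1$. Hence $t(1+\delta/s)\ge t+1/2$, and so $\delta\ge s/(2t)\ge4\kappa$. This gives
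$$G_B\le1-\frac1s\cdot\frac{\delta}{1+\delta}\le1-\frac\kappa m\Big(1-\frac1{4\kappa}\Big)=1-\frac{\kappa-1/4}{m}.$$

Both bounds are below (9) by at least $\gamma/(4m)$. The data set has $m=O(N)$ and $n\le m+N+1\le2m$, and it is constructed in time $N^{2+o(1)}$. The claim follows from (H2). ∎

## Appendix C. Proofs of Theorems 4 and 5 and Corollaries 6 and 7

### C.1. Proof of Theorem 4

(a) Let $a=(1,\underline a_2,\dots,\underline a_m)$, so that $a\le v\le Ra$ on $W$. Define
$$\hat\Psi(\theta,\phi)=a(\theta\circ x)-\max_{(v,u)\in W}u(\phi\circ y),\qquad\hat G=\max\{f(z)\mid z\in B,\ \hat\Psi(z)\le0\}.$$
On $B$ we have
$$\Psi(\theta/R,\phi)\le\hat\Psi(\theta,\phi)\le\Psi(\theta,\phi). \tag{10}$$

We first show that $\hat G$ is attained on a $Z$-edge with $|Z|<m$. This is clear if $\hat\Psi(\mathbf 1,\mathbf 1)\le0$. Otherwise, note that $\hat\Psi$ is the function $\Psi$ of the polytope $\{(a,u)\mid(v,u)\in W\}$. This polytope satisfies (∗), so the arguments of Appendix A apply.

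Order the inputs as $\pi_1,\dots,\pi_m$ by nonincreasing $a_ix_i$. Rearranging $\theta$ to be nondecreasing in this order preserves $f$ and does not increase $\hat\Psi$. It therefore suffices to inspect the sets $Z_k=\{\pi_1,\dots,\pi_k\}$ for $0\le k<m$, with either $\pi_{k+1}$ or an output as the free coordinate.

One LP gives $\omega=\max_Wuy$. On the input edges, the constraint is the explicit inequality $a(\theta\circ x)\le\omega$. For the output edges, put $b_k=ax^{Z_k}$. If $b_k\le\omega$, the best point of the edge has $\phi=\mathbf 1$. Otherwise it has $\phi_r=1+\delta$, where
$$\frac1\delta=\max_{(v,u)\in W}\frac{u_ry_r}{b_k-uy}.$$
The denominator is positive on $W$, so the Charnes–Cooper transformation turns this problem into one LP. Thus at most $ms+1$ LPs give a point $(\hat\theta,\hat\phi)$ attaining $\hat G$.

By (10), $\hat G\ge G_f$ and $\Psi(\hat\theta/R,\hat\phi)\le0$. One more LP finds the last point of the segment from $(\mathbf 1,\mathbf 1)$ to $(\hat\theta/R,\hat\phi)$ whose target lies in $T$. This point has $\Psi=0$ and value at least $\hat G/R\ge G_f/R$.

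(b) We combine small cliques with a Ramsey bound, a device familiar from the approximation of independent sets (Boppana and Halldórsson, 1992). Choose an integer $q\ge2$ with
$$R_q:=R-\frac{R-1}q>c,$$
and apply (H3) with $\eta=1/(2q)$. Given a graph on $N$ vertices, put $m=N+1$ and label the vertices by $A=\{2,\dots,m\}$. Let $\mathcal S$ consist of all cliques with $q$ vertices, and put
$$c_S=qR_q=(q-1)R+1,\qquad t=\lceil N^{1-\eta}\rceil\ge N^{3/4}.$$
Since $q$ is fixed, the data set has polynomial size. By Lemma 8(a),
$$mG_S=\max\Big\{\sum_i\theta_i\ \Big|\ \theta\in[0,1]^m,\ \sigma(\theta)\le t\Big\}.$$

Suppose that the graph has an independent set $I$ of size $t$. Let $v_i=1$ on $I\cup\{1\}$ and $v_i=R$ elsewhere. A clique meets $I$ at most once, so $v\in V$. Hence $\sigma(\mathbf 1_I)\le t$, and $mG_S\ge t$.

Suppose instead that the independence number $\alpha$ is at most $N^\eta$. Let $\theta$ be feasible, and let $v\in V$ attain $\sigma(\theta)$. The set $J=\{i\in A\mid v_i<R_q\}$ contains no $q$-clique, because such a clique would violate $v(S)\ge qR_q$. By Erdős and Szekeres (1935), every graph on at least $\binom{\alpha+q-1}{q-1}$ vertices has a $q$-clique or an independent set of size $\alpha+1$. Consequently
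$$|J|<\binom{\alpha+q-1}{q-1}\le(\alpha+1)^{q-1}\le2^qN^{1/2}.$$
Moreover, $R_q\,\theta(A\setminus J)\le\sigma(\theta)\le t$. Hence, as $N\to\infty$,
$$mG_S\le1+2^qN^{1/2}+\frac t{R_q}=(1+o(1))\frac t{R_q}.$$

The ratio of the two bounds tends to $R_q>c$. An approximation within the factor $c$ would therefore distinguish the two cases of (H3) for all large $N$. ∎

### C.2. Proof of Theorem 5

We reduce from satisfiability. Take a CNF formula with $k\ge1$ variables and no empty clause. Put $m=2k+1$ and identify $A=\{2,\dots,m\}$ with the literals. Let $\mathcal S$ consist of the clauses and the $k$ complementary pairs of literals.

Enlarge the polynomial $p$ so that it has integer coefficients and $\eta:=2^{-p(m)}\le1/(2m)$. Put
$$\gamma=8m/\eta,\qquad c_S=|S|+\gamma,\qquad t=\gamma/2.$$
These numbers have polynomially many digits. By Lemma 8,
$$G_g=\max\{g(\theta)\mid\theta\in[0,1]^m,\ \ell(\theta)+\theta(A)/\gamma\le1/2\}. \tag{11}$$
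For a set $H$ of $k$ indices, define
$$\Phi=\max\{g(\theta)\mid\theta\in[0,1]^m,\ \theta(H)\le1/2\}.$$
By symmetry, $\Phi$ does not depend on $H$. The vector $\mathbf 1/m$ is feasible, so $1/m\le\Phi\le1$. We establish three estimates.

*For every formula, $G_g\le\Phi$.* Let $\theta$ be optimal in (11). From each complementary pair choose a literal with the smaller $\theta_i$, and let $H$ be the set of chosen literals. The pairs are disjoint, so (8) gives $\theta(H)\le\ell(\theta)\le1/2$. Hence $g(\theta)\le\Phi$.

*If the formula is unsatisfiable, then $G_g\le\Phi-\eta$.* Keep the same $\theta$ and $H$. The set $H$ is a truth assignment, so some clause is disjoint from it. By (8), that clause contains a literal $i\notin H$ with $\theta_i\le1/2$. Raise $\theta_i$ to $1$, and call the result $\theta'$. Then $\theta'(H)\le1/2$, so $g(\theta')\le\Phi$. If $g(\theta)\ge1/(2m)$, responsiveness gives $g(\theta)\le\Phi-\eta$. Otherwise $g(\theta)<1/(2m)\le\Phi-\eta$.

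*If the formula is satisfiable, then $G_g\ge\Phi-\eta/4$.* The true literals of a satisfying assignment form a hitting set $H$ of size $k$. Let $\theta$ attain $\Phi$ for this $H$. By (8),
$$\ell(\theta)+\frac{\theta(A)}\gamma\le\frac12+\frac m\gamma=\frac12\Big(1+\frac\eta4\Big).$$
Thus $\theta/(1+\eta/4)$ is feasible in (11), and $G_g\ge\Phi/(1+\eta/4)\ge\Phi-\eta/4$.

We do not need to know $\Phi$. Let $G^0$ be the score for the formula with the same variables and no clauses. Then $\Phi-\eta/4\le G^0\le\Phi$. Hence $G^0-G_g\le\eta/4$ for a satisfiable formula, and $G^0-G_g\ge3\eta/4$ for an unsatisfiable one.

Estimates of both scores with errors below $\eta/8$ therefore decide satisfiability. If $G_g$ were tractable, Lemma 8(c) would provide such estimates in polynomial time. ∎

### C.3. Proof of Corollary 6

Let $\rho$ be finite. Wherever $g>0$ and $\theta_i>0$, the power mean satisfies
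$$\frac{\partial g}{\partial\theta_i}=\frac1m\Big(\frac{\theta_i}{g}\Big)^{\rho-1},$$
including the geometric case $\rho=0$. In the definition of responsiveness, $\theta_i$ passes through $[1/2,1]$ while $1/(2m)\le g\le1$. On that interval $\theta_i/g\in[1/2,2m]$, so $g$ increases by at least $(2m)^{-1-|\rho-1|}$. Thus $g$ is responsive, and Theorem 5 applies.

For $\rho=\pm\infty$, homogeneity allows us to fix $\phi=1$ in (3). Lowering components of $\theta$ preserves the condition $\Psi\le0$.

For $g=\min_i\theta_i$, we may therefore take all $\theta_i$ equal. Hence $G_g=\min\{\tau\mid(\tau x,y)\in T\}$, which is one LP.

For $g=\max_i\theta_i$, we may take all but one $\theta_i$ equal to zero. Hence
$$G_g=\min\Big\{1,\ \max_i\min\{\tau\mid(\tau x_ie_i,y)\in T\}\Big\},$$
which requires $m$ LPs. ∎

### C.4. Proof of Corollary 7

Take the unperturbed data set from the proof of Theorem 3(a) or Theorem 5, with $s=1$, and delete the AR. By LP duality, the conventional PPS of the DMUs other than the assessed one consists of the points $(x',y')$ with $x'\ge0$ and
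$$y'\le\min\{vx'\mid v\ge\mathbf 1,\ v(S)\ge|S|+\gamma\ (S\in\mathcal S)\}=\sum_ix'_i+\gamma\ell(x').$$
This set contains the assessed DMU, because $\ell(\mathbf 1_A)\ge1$ and $t\le|A|+\gamma$ in both constructions.

The right-hand side is strictly increasing in each input, so its graph is the strongly efficient frontier. The constraint of (2) therefore reads $\theta(A)+\gamma\ell(\theta)=t\phi$, exactly as it does with the AR. The scores are unchanged, and both reductions apply. ∎
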